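\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\tow}{\operatorname{tow}}

\title{\LARGE \bf On the Non-Elementary Cost of Certifying a Finite Peak for Planar Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For scalar autonomous polynomial systems, compactified peak estimation rests on an algebraic cancellation at infinity and on a mass bound that is affine in the horizon $T$. We give a planar system with integer coefficients that has the same cancellation, and a rational initial point whose solution exists for all $t\geq0$. Under the Poincar\'e compactification, its peak, its weighted mass and the least degree at which the moment-sum-of-squares hierarchy certifies a finite peak are all towers of exponentials of height $2T/\pi+O(1)$. This order is optimal: for any single solution of a planar polynomial system that exists for all $t\geq0$, the three heights are $O(T)$. A tower lower bound on the degree also holds for a family of scalar quartic systems whose coefficients are polynomials in time.
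\end{abstract}

\section{Introduction}

The largest magnitude reached by the trajectories of a polynomial system can be bounded with auxiliary functions \cite{FG} or occupation measures \cite{MHS}. Both lead to the moment-sum-of-squares (moment-SOS) hierarchy. When no bound on the state is known, the state space can first be compactified \cite{SK}. Infinity then corresponds to the objective value $1$, and a relaxation with value below $1$ certifies that the peak is finite.

Sehnalov\'a \cite{S} proved that this method converges for scalar autonomous systems. For dynamics of degree $d\geq3$, a cancellation at infinity lowers the exponent of the required weight from $d-1$ to $d-2$, and the weighted occupation measure has mass $O(T)$. In the numerical example of \cite{S}, degree four already certifies a finite peak. That paper asks whether its structure extends to broader classes of systems. We study the cost of the certificate in the two nearest classes with the same cancellation: planar systems whose leading part is radial, and time-varying scalar systems.

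Upper bounds on the degree of occupation measure relaxations on compact sets are given in \cite{KHJ,STL}. Few lower bounds are known even for static problems; see the discussion in \cite{TB}. For dynamical certificates, the closest result we know is \cite{ZZG}. It shows that, in dimension at least eight, polynomial Lyapunov functions can require a degree exponential in the ratio of the Lipschitz constant to the decay rate.

Our question is also tied to Borel's conjecture \cite{Borel} that global solutions of algebraic differential equations are bounded by a fixed tower of exponentials. The conjecture holds for a broad class of solutions of second order equations \cite{Bank}, but such equations can also have arbitrarily fast growing solutions \cite{V,BBV}. These counterexamples are implicit equations rather than vector fields on $\mathbb R^2$, and they use an irrational parameter that is extremely well approximated by rationals. Polynomial vector fields in higher dimension can simulate Turing machines \cite{GBC} and can have arbitrary growth \cite{BP}. To our knowledge, the maximal growth in the plane had not been determined.

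\subsection{Contribution}
We construct a planar system of degree seven for which the weight exponent $d-2$ gives polynomial dynamics. Along one global solution, the peak, the best mass bound and the degree of the first certificate each gain one exponential per quarter turn (Theorem~\ref{thm:main}). In particular, no fixed tower of exponentials in $T$ bounds them. The degree lower bound holds for every valid mass bound, and it persists if SOS conditions are replaced by exact nonnegativity.

We then show that no global solution of a planar polynomial system does worse, up to a constant factor in the height of the tower (Theorem~\ref{thm:plane}). Finally, we obtain a tower lower bound for scalar systems with polynomial time dependence, on a fixed horizon and a fixed initial interval (Theorem~\ref{thm:scalar}).

The exponential contraction near a saddle-node that drives our examples is classical in the theory of limit cycles \cite{I}. Our use of it is to place the saddle-nodes at infinity while keeping the duration of a turn constant. Throughout, the compactification parameter of \cite{S} is $q=2$, as in the computations there.

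\subsection{Outline}
Section~\ref{sec:problem} states the problem and proves the basic growth estimate. Section~\ref{sec:cert} relates certificates to the size of the peak. Section~\ref{sec:example} treats the planar example and Section~\ref{sec:plane} proves its optimality. Section~\ref{sec:scalar} gives the scalar example.

\subsection{Notation}
We write $\exp_h$ for the $h$-fold iterate of $\exp$, and set $\tow(h):=\exp_h(1)$ and $\log^*a:=\min\{h\geq0:a\leq\tow(h)\}$. The letter $c$ denotes positive constants that may change between occurrences. We write $a\asymp b$ when $a/b$ lies between two positive constants. A solution is \emph{global} if it exists for all $t\geq0$.

\section{Problem statement}
\label{sec:problem}

Let $\dot x=f(x)$ be a polynomial system of degree $d\geq1$ on $\mathbb R^n$, with a compact initial set $\mathcal X_0$ whose solutions exist on $[0,T]$. Only in Section~\ref{sec:scalar} will $f$ also depend on $t$. For an integer $\rho\geq0$, the \emph{peak} and the \emph{weighted mass} are
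\begin{align*}
M(T)&:=\max_{x_0\in\mathcal X_0,\ 0\leq t\leq T}|x(t;x_0)|,\\
m(T)&:=\max_{x_0\in\mathcal X_0}\int_0^T\bigl(1+|x(t;x_0)|^2\bigr)^{\rho/2}dt .
\end{align*}
For $n=1$ and $\rho=\max\{d-2,0\}$, \cite[Lemma~1]{S} gives $m(T)=O(T)$. We ask how large these quantities can be beyond that setting, and which degree is needed to certify that $M(T)$ is finite.

Both of our examples reduce to the equation
\begin{equation}
\label{eq:gap}
\frac{dD}{ds}=-\frac{2D}{\sqrt{D+\sin^2s}},\qquad D(0)>0 .
\end{equation}

\begin{lemma}
\label{lem:gap}
The solution of \eqref{eq:gap} is positive and decreasing on $[0,\infty)$. Put $A_j:=1/D(j\pi)$. Whenever $A_j\geq4$,
\begin{equation}
\label{eq:step}
e^{A_j}\leq A_{j+1}\leq\exp(2^{16}A_j^3).
\end{equation}
If $D(0)\leq4$, then $A_1\geq4$, $A_j\geq\tow(j)$ for $j\geq1$, and $\log^*A_j=j+O(1)$.
\end{lemma}

\begin{proof}
The equation is $\pi$-periodic, so we work on $[0,\pi]$. The solution decreases as long as it is positive. Since solutions are ordered, it suffices to prove positivity when $A:=A_0\geq1$.

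The function $a:=\sqrt D$ satisfies both $a'\geq-1$ and $a'\geq-a/\sin s$. With $a_0:=a(0)$, the first inequality gives $a(a_0/2)\geq a_0/2$. The second says that $a(s)\tan(s/2)$ is nondecreasing. Hence $D>0$ on $[0,\pi)$ and $a(\pi/2)\geq a_0^2/8$, so that
\begin{equation}
\label{eq:y0}
\frac1{64A^2}\leq y_0:=D(\pi/2)\leq\frac1A .
\end{equation}

On $[\pi/2,\pi)$ we use the variable $\lambda:=\log\tan(s/2)\in[0,\infty)$, for which $\sin s=1/\cosh\lambda$ and $ds=\sin s\,d\lambda$. With $y:=D/\sin^2s$ we have $y(0)=y_0$ and
\begin{equation}
\label{eq:y}
\frac{d\log D}{d\lambda}=\frac{-2}{\sqrt{1+y}},\quad
\frac{d\log y}{d\lambda}=2\tanh\lambda-\frac2{\sqrt{1+y}} .
\end{equation}
Because $\int_0^\infty(1-\tanh\lambda)\,d\lambda=\log2$, it follows that
\[
y(\lambda)\geq\frac{y_0}4\exp\Bigl(2\int_0^\lambda\bigl(1-(1+y)^{-1/2}\bigr)\Bigr).
\]
In particular $y\geq y_0/4$. As $1-(1+v)^{-1/2}\geq v/4$ for $v\in[0,1]$, the integrand is at least $y_0/16$. Thus $y\geq(y_0/4)e^{y_0\lambda/8}$, and the first equation in \eqref{eq:y} gives
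\[
\log\frac{y_0}{D(\pi)}\leq\int_0^\infty\frac{2\,d\lambda}{\sqrt y}\leq64\,y_0^{-3/2}.
\]
Therefore $D(\pi)>0$, and \eqref{eq:y0} yields the upper bound in \eqref{eq:step}.

In the other direction, \eqref{eq:y} and $(1+y)^{-1/2}\geq1-y/2$ give $dy/d\lambda\leq y^2$. Hence $1/y(\lambda)\geq A-\lambda$ and $y(A-1)\leq1$. Since $D$ decreases,
\[
A_1\geq\cosh^2(A-1)\geq e^{2A-2}/4,
\]
which is at least $e^A$ for $A\geq4$.

If $D(0)\leq4$, then $(\log D)'\leq-2/\sqrt5$, so $A_1\geq e^{2\pi/\sqrt5}/4>4$. Now \eqref{eq:step} gives $A_j\geq\tow(j)$. It also gives $A_{j+1}^4\leq\exp(A_j^4)$ once $A_j\geq2^{18}$, which proves the last claim.
\end{proof}

\section{Compactification and certificates of a finite peak}
\label{sec:cert}

Following \cite{SK,S}, put $w:=(1+|x|^2)^{-1/2}$ and $z:=wx$, and write $\gamma(t):=(z(t),w(t))$ for a compactified trajectory. Let $\mathcal S$ be the sphere $|z|^2+w^2=1$, let $\mathcal Y_0$ be the image of $\mathcal X_0$, and set
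\[
\mathcal K:=[0,T]\times(\mathcal S\cap\{w\geq0\}),\quad
\mathcal K_\infty:=\mathcal K\cap\{w=0\}.
\]
We call $\rho$ \emph{admissible} if $w^\rho(1,\dot z,\dot w)$ is the restriction of a polynomial vector field $H$ in $(t,z,w)$. We write $H\phi$ for the derivative of $\phi$ along $H$. The exponent $d-1$ is always admissible \cite{SK}, and $\max\{d-2,0\}$ is admissible for $n=1$ \cite{S}.

The measure problem of \cite{S} maximizes $\int|z|^2d\eta_T$. Its variables are probability measures $\eta_0$ on $\{0\}\times\mathcal Y_0$ and $\eta_T$ on $\mathcal K$, and a nonnegative measure $\nu$ on $\mathcal K$ with $\mass(\nu)\leq C$. They are subject to
\begin{equation}
\label{eq:liouville}
\int H\phi\,d\nu=\int\phi\,d\eta_T-\int\phi\,d\eta_0
\end{equation}
for all polynomials $\phi$. The bound $C$ is \emph{valid}, in the sense that it excludes no trajectory, exactly when $C\geq m(T)$.

For $k\geq2$, let $p_k(T,C)\leq1$ be the value of the moment relaxation with test functions of degree at most $k$. The moment and localizing conditions for $t(T-t)\geq0$, $w\geq0$ and $|z|^2+w^2=1$ are imposed up to degree at least $k$. If $\mathcal X_0$ is a point, $\eta_0$ is the corresponding Dirac measure.

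\begin{definition}
The \emph{certificate degree} is
\[
\kappa(T):=\inf\{k\geq2:\ p_k(T,m(T))<1\}.
\]
\end{definition}

Enlarging $C$ can only increase $p_k$. Thus, for $k<\kappa(T)$, the relaxation returns $1$ for every valid $C$, and also when the mass constraint is dropped.

We first show that a certificate must be small along any trajectory that later comes close to infinity. Put $\|u\|:=\max_{[0,T]\times\mathcal S}|u|$.

\begin{lemma}
\label{lem:dual}
Let $C<\infty$ and $p_k(T,C)<1$. There is a polynomial $u$ of degree at most $k$, with $\|u\|=1$, such that the following holds. If a trajectory from $\mathcal X_0$ and a time $\tau\leq T$ satisfy $\int_0^\tau w^{-\rho}dt\leq C/2$ and $x(\tau)\neq0$, then
\[
0<u(t,\gamma(t))\leq\frac{2k}{|x(\tau)|}\qquad\text{for }0\leq t\leq\tau .
\]
Here $f$ may depend polynomially on $t$.
\end{lemma}

\begin{proof}
Consider all triples of measures that satisfy the support and mass constraints and have $\eta_T$ supported on $\mathcal K_\infty$. Each defines a functional
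\[
\phi\mapsto\int\phi\,d\eta_0+\int H\phi\,d\nu-\int\phi\,d\eta_T
\]
on polynomials of degree at most $k$. These functionals form a compact convex set. It does not contain zero, since such a triple would be feasible for the relaxation with objective value $1$. Strict separation gives a polynomial $u$ with
\[
\min_{\{0\}\times\mathcal Y_0}u-C\beta>\max_{\mathcal K_\infty}u,
\]
where $\beta:=\max\{0,\max_{\mathcal K}(-Hu)\}$. Subtract a constant so that the right side is zero. Then $u$ is positive on the initial set, and we may scale it so that $\|u\|=1$.

Write $U(t):=u(t,\gamma(t))$. The function $U(t)+\beta\int_0^tw^{-\rho}$ is nondecreasing and starts above $C\beta$. For $t\leq\tau$, this gives $U(t)>C\beta/2$ and
\[
U(t)\leq U(\tau)+C\beta/2\leq2U(\tau).
\]
The point $\gamma(\tau)$ is at angular distance $\arctan(1/|x(\tau)|)$ from $\{w=0\}$, where $u\leq0$. On a great circle, $u(\tau,\cdot)$ is a trigonometric polynomial of degree at most $k$ bounded by one. Bernstein's inequality bounds its derivative by $k$, so $U(\tau)\leq k/|x(\tau)|$.
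\end{proof}

This proof only uses that genuine measures are feasible for the relaxation. Our lower bounds therefore do not depend on how positivity is certified.

The converse estimate uses the approximation scheme of \cite{KHJ,STL} and the following theorem of Nie and Schweighofer \cite{NS}. Fix an Archimedean description of a nonempty compact subset of $(-1,1)^r$. A polynomial of degree $\ell$, with coefficients bounded by $L$ and minimum $\varepsilon>0$ on this set, has a Putinar representation of degree at most $c\exp((\ell^2r^\ell L/\varepsilon)^c)$.

\begin{lemma}
\label{lem:upper}
Let $\rho$ be admissible, and let $\mathcal X_0=\{x_0\}$ with a global solution. There is $h$ such that $\kappa(T)\leq\exp_h(T+M(T))$ for all $T\geq1$.
\end{lemma}

\begin{proof}
Put $\Lambda:=2+T+M(T)$. Call a quantity elementary if it is at most $\exp_h(\Lambda)$ for some $h$ independent of $T$. The number $C:=m(T)\geq1$ is elementary.

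By Gr\"onwall's inequality, there is $\delta>0$ with $1/\delta$ elementary such that solutions starting within $\delta$ of $x_0$ stay in $|x|\leq M(T)+1$ on $[0,T]$. On this tube, the flow and its inverse have elementary derivatives up to order two. Transport along the flow a smooth function with values in $[0,1]$ that equals one at $x_0$ and is supported within $\delta/2$ of $x_0$. Substitute $x=z/w$, and multiply by a cutoff in $w$ that equals one for $w\geq1/\Lambda$ and zero for $w\leq1/(2\Lambda)$.

The resulting function $V$ has elementary $C^2$ norm on $[0,T]\times[-1,1]^{n+1}$, and $V(0,\gamma(0))=1$. On $\mathcal K$ it satisfies $HV=0$ and $V\leq\Lambda^2w^2$. Approximate $V-1/4$ in $C^1$ by a Bernstein polynomial $u$. With elementary degree and coefficients we obtain $u(0,\gamma(0))\geq1/2$ and, on $\mathcal K$,
\[
\Lambda^2w^2-u\geq\frac18,\qquad Hu+\frac1{4C}\geq\frac1{8C}.
\]
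After a rescaling of the variables, $\mathcal K$ is a fixed set with a fixed Archimedean description. By \cite{NS}, both left sides have Putinar representations of elementary degree. Hence, for an elementary $k$, all feasible pseudo-moments satisfy
\[
\Lambda^2\!\int w^2d\eta_T\geq\int u\,d\eta_T=u(0,\gamma(0))+\int Hu\,d\nu\geq\frac14 .
\]
This gives $p_k(T,C)\leq1-1/(4\Lambda^2)$.
\end{proof}

\section{A planar system with non-elementary certificate degree}
\label{sec:example}

Consider
\begin{equation}
\label{eq:planar}
\begin{gathered}
\dot x_1=-x_2+x_1g(x),\qquad\dot x_2=x_1+x_2g(x),\\
g(x):=(x_1^2+x_2^2)(1-4x_1^2x_2^2)-2x_1x_2(x_1^2-x_2^2),
\end{gathered}
\end{equation}
with $\mathcal X_0=\{(3/4,0)\}$. The degree is $d=7$, and we take $\rho=d-2=5$. To see that this is admissible, let $Jz:=(-z_2,z_1)$ and $\tilde g:=w^6g(z/w)$. Then $\dot z=Jz+w^2gz$ and $\dot w=-w|z|^2g$, so
\[
H=\bigl(w^5,\ w^5Jz+w\tilde gz,\ -|z|^2\tilde g\bigr).
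\]
The compactified initial point $\gamma(0)=(3/5,0,4/5)$ is rational.

The solution spirals out towards the invariant hyperbolas $2x_1x_2=\pm1$. It makes an excursion along a coordinate axis at each time $t_j:=j\pi/2$.

\begin{proposition}
\label{prop:growth}
The solution of \eqref{eq:planar} from $(3/4,0)$ is global. Let $A_j$ be as in Lemma~\ref{lem:gap} with $D(0)=256/81$. For $j\geq1$,
\begin{gather*}
M(t_j)=|x(t_j)|=A_j^{1/4},\\
m(t_j)\leq t_j\bigl(1+A_j^{1/2}\bigr)^{5/2},\qquad m(t_{j+1})\geq A_j^{1/2}/4 .
\end{gather*}
\end{proposition}

\begin{proof}
The polar angle of $x(t)$ equals $t$. With $r:=|x|^2$ and $s:=2t$, we have $2x_1x_2=r\sin s$ and $x_1^2-x_2^2=r\cos s$. Hence
\[
\frac{dr}{ds}=rg=r^2(1-r^2\sin^2s)-r^3\sin s\cos s .
\]
The function $D:=r^{-2}-\sin^2s$ then satisfies $dD/ds=-2rD$, which is \eqref{eq:gap}, and $D(0)=256/81<4$. Thus
\[
|x(t)|^4=\frac1{D(2t)+\sin^22t}.
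\]
Since $D$ is positive and decreasing, we obtain global existence, the value of $M(t_j)$ and the upper bound on $m(t_j)$. On the interval of length $A_j^{-1/2}/2$ that starts at $t_j$, the denominator is at most $2/A_j$. There $w^{-5}\geq|x|^4\geq A_j/2$, which gives the last bound.
\end{proof}

To apply Lemma~\ref{lem:dual}, we need to know that a polynomial of low degree cannot be very small along this one trajectory. We use Gabrielov's multiplicity estimate \cite{G}: at a nonsingular point of a fixed polynomial vector field on $\mathbb C^r$, a polynomial of degree $k\geq1$ either vanishes identically on the trajectory or vanishes to order $O(k^{2r})$. Combining such estimates with the integrality of the data is in the spirit of \cite{NY}.

\begin{lemma}
\label{lem:transc}
For the solution in Proposition~\ref{prop:growth}, there is $c$ such that for all $T\geq1$, $k\geq2$ and all polynomials $u$ of degree at most $k$,
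\[
\max_{0\leq t\leq1}|u(t,\gamma(t))|\geq e^{-k^c}\,T^{-k}\,\|u\| .
\]
\end{lemma}

\begin{proof}
On $\mathcal S$ we may write $u=u_0(t,z)+wu_1(t,z)$ without raising the degree. Normalize the largest modulus of a coefficient to one. There are at most $B:=2(k+1)^3$ coefficients, so $\|u\|\leq BT^k$. It suffices to bound the left side below by $e^{-k^c}$.

\paragraph{Nonvanishing}
Suppose that $u$ vanishes on an arc of the trajectory, and hence on all of it. Then so does $Q:=u_0^2-(1-|z|^2)u_1^2$. This polynomial is nonzero because $1-|z|^2$ is not the square of a rational function. Since $z_2(t)$ has isolated zeros, we may divide $Q$ by a power of $z_2$ and assume that
\[
Q(t,z_1,0)=(1-z_1)^b\bigl(Q_0(t)+(1-z_1)Q_1(t,z_1)\bigr)
\]
with $Q_0\neq0$. At $t=2\pi j$ we have $z_2=0$ and $0<1-z_1\leq A_{4j}^{-1/2}$. As $A_{4j}\geq\tow(4j)$, this forces $Q_0(2\pi j)\to0$, which is impossible for a nonzero polynomial.

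\paragraph{A derivative that is not too small}
Let $\psi(\theta)$ be the value of $u$ along the integral curve of $H$ through $(0,\gamma(0))$. By the previous step and \cite{G}, there is $L=O(k^8)$ such that the linear map
\[
(u_0,u_1)\mapsto\bigl(\psi^{(i)}(0)\bigr)_{i\leq L}=\bigl(H^iu(0,\gamma(0))\bigr)_{i\leq L}
\]
is injective. The field $H$ has integer coefficients and degree eight. In the monomial basis, the matrix of this map multiplied by $5^{k+7L}$ therefore has integer entries of modulus at most $e^{k^c}$. Cramer's rule for a nonsingular square submatrix, whose size is at most $B$, gives
\begin{equation}
\label{eq:jet}
\max_{i\leq L}|\psi^{(i)}(0)|\geq e^{-k^c}.
\end{equation}

\paragraph{Return to the real trajectory}
The integral curve extends holomorphically to a fixed disc $|\theta|<2\theta_0$ on which all four coordinates have modulus at most one. There $|\psi|\leq B$. Let $\varepsilon:=\max_{[0,\theta_0]}|\psi|$. By the two constants theorem, $|\psi|\leq B\varepsilon^\omega$ on $|\theta|\leq\theta_0$, for a fixed $\omega\in(0,1)$. Cauchy's estimates give
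\[
|\psi^{(i)}(0)|\leq i!\,\theta_0^{-i}B\varepsilon^\omega .
\]
With \eqref{eq:jet}, we obtain $\varepsilon\geq e^{-k^c}$. Finally, $\theta\in[0,\theta_0]$ corresponds to times in $[0,1]$.
\end{proof}

\begin{theorem}
\label{thm:main}
For system \eqref{eq:planar} with $\mathcal X_0=\{(3/4,0)\}$ and $\rho=5$, each of
\[
\log^*M(T),\qquad\log^*m(T),\qquad\log^*\kappa(T)
\]
equals $2T/\pi+O(1)$ as $T\to\infty$.
\end{theorem}

\begin{proof}
The functions $M$ and $m$ are nondecreasing, so their estimates follow from Proposition~\ref{prop:growth} and Lemma~\ref{lem:gap}. Lemma~\ref{lem:upper} then gives the upper bound for $\kappa$.

For the lower bound, let $t_{j+2}\leq T\leq t_{j+3}$ with $j$ large. By Proposition~\ref{prop:growth} and \eqref{eq:step},
\[
m(T)\geq A_{j+1}^{1/2}/4\geq e^{A_j/2}/4\geq2m(t_j).
\]
So Lemma~\ref{lem:dual} applies with $k=\kappa(T)$, $C=m(T)$ and $\tau=t_j$. Together with Lemma~\ref{lem:transc}, it gives
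\[
\tow(j)^{1/4}\leq|x(t_j)|\leq2k\,T^ke^{k^c}.
\]
Taking logarithms yields $\tow(j-1)\leq k^c\log T$. Since $T=O(j)$, we conclude that $k\geq\tow(j-2)$ for large $j$.
\end{proof}

\section{Optimality in the plane}
\label{sec:plane}

We now show that a tower of height proportional to $T$ is the worst case for a planar solution. We use classical facts about analytic planar vector fields, found in \cite[Chapters~1--3]{DLA} and the introductory chapter of \cite{I}. The finiteness theorem for limit cycles is not needed.

A germ at $0^+$ is \emph{flat} if it is $O(\eta^N)$ for every $N$. An increasing germ is \emph{semiregular} if it has an asymptotic expansion
\[
c\eta^{\lambda_0}+\sum_{i\geq1}\eta^{\lambda_i}P_i(\log\eta),
\]
with $c>0$, polynomials $P_i$, and $0<\lambda_0<\lambda_1<\cdots\to\infty$.

\emph{(F1) Spirals.} Consider an analytic field on the two-sphere with finitely many zeros, and an orbit whose $\omega$-limit set contains a zero. The orbit either tends to that zero or spirals towards a polycycle. Suppose it spirals towards a polycycle or around the zero. After finitely many polar blow-ups, it then spirals, in a one-sided neighborhood, towards a polycycle $\Gamma$ whose vertices, if any, are hyperbolic or semi-hyperbolic.

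\emph{(F2) Vertices.} The orbit passes each vertex through a saddle sector. There are coordinates $\xi,\zeta\geq0$ on the sector, with the adjacent edges as axes, in which the field is a positive multiple of one of
\begin{equation}
\label{eq:normal}
\xi\partial_\xi-\lambda\zeta\partial_\zeta,\qquad
\frac{\xi^{\ell+1}}{1+\alpha\xi^\ell}\partial_\xi-\zeta\partial_\zeta,
\end{equation}
or of the time reversal of the second. Here $\lambda>0$ and $\ell\geq1$. The coordinates are $C^1$ in the hyperbolic case \cite{H} and $C^\infty$ otherwise. We call the second type \emph{contracting} and its reversal \emph{expanding}. A contracting vertex has the transition map $\eta\mapsto ce^{-E(\eta)}$, where
\[
E(\eta):=\eta^{-\ell}/\ell-\alpha\log\eta .
\]

\emph{(F3) Expansions.} Semiregular germs form a group under composition. It contains the increasing smooth diffeomorphisms fixing $0$ and the transition maps of hyperbolic saddles between smooth sections.

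\begin{proposition}
\label{prop:plane}
Every global solution of a planar autonomous polynomial system satisfies $\log^*|x(t)|\leq c(1+t)$ for $t\geq0$, where $c$ depends on the solution.
\end{proposition}

\begin{proof}
We may assume that the solution is unbounded.

\paragraph{Non-oscillating solutions}
Suppose that every polynomial either vanishes identically along the solution or has finitely many zeros on it. We use a standard Hardy field argument, cf.\ \cite{R}. The germs at $+\infty$ of rational functions of $x_1(t),x_2(t)$ form a field of transcendence degree at most two over $\mathbb R$. It is closed under differentiation, and its elements eventually have constant sign and are monotone.

If an element $y$ tends to $+\infty$, then for every $N$ we eventually have $(\dot y/y)^N\leq y$. Otherwise $\dot y\geq y^{1+1/N}$ eventually, and $y$ blows up. Put $y_0:=|x|^2$ and $y_{i+1}:=\dot y_i/y_i$. Suppose that $y_0,y_1,y_2$ all tend to $+\infty$. In any nonzero polynomial in them, the lexicographically leading monomial then dominates. So they are algebraically independent, a contradiction. Thus $y_1$ or $y_2$ is bounded above, and $|x(t)|\leq\exp_2(ct)$ for large $t$.

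\paragraph{Reduction to a polycycle}
In the remaining case, the solution meets some algebraic curve infinitely often without lying on it. Divide $f$ by the greatest common divisor of its components, with the sign that makes this divisor positive along the solution. After multiplication by a positive function, the quotient extends to an analytic field on $\mathbb R^2\cup\{\infty\}$ with finitely many zeros, one of which is $\infty$.

Near $\infty$, the curve has finitely many half-branches, each invariant or transversal to the field. If $x(t)\to\infty$, the solution crosses a transversal one infinitely often, so it spirals around $\infty$. Thus (F1) gives a polycycle $\Gamma$ in every case. Choose a transversal section in the middle of each edge, with a coordinate $\eta$ vanishing on $\Gamma$. Let $P$ be the return map of one of these sections.

\paragraph{Growth during one turn}
By (F2), each transition satisfies $\eta_{\rm out}\geq\exp(-\eta_{\rm in}^{-c})$ near $\Gamma$. Inside a sector, both coordinates are monotone, so both remain at least $c\min\{\eta_{\rm in},\eta_{\rm out}\}$. The function $(1+|x|^2)^{-1}$ is analytic on the blown-up sphere and has no zero in the open one-sided neighborhood of $\Gamma$. By the \L ojasiewicz inequality, it is bounded below there by a constant times a power of the distance to the boundary of that neighborhood. Hence there is $h$ such that, on a turn starting at a small $\eta$,
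\begin{equation}
\label{eq:turn}
|x|\leq\exp_h(1/\eta),\qquad 1/P(\eta)\leq\exp_h(1/\eta).
\end{equation}
Thus $\log^*|x|=O(j)$ on the $j$-th turn. This proves the proposition whenever the durations of the turns are bounded below. In particular it does so if some edge of $\Gamma$ projects to an arc in $\mathbb R^2$, because $f$ is bounded near a compact piece of that arc.

\paragraph{Duration of a turn}
It remains to treat the case where $\Gamma$ projects to $\infty$. The common divisor has no zeros near $\infty$, since the spiral would cross them. Write $dt=\Phi\,d\theta$, where $\theta$ is the time of the desingularized field. After further blow-ups, the meromorphic function $\Phi$ is locally a nonvanishing factor times a monomial in the equations of the edges. If some edge has a nonpositive exponent, the durations are again bounded below. So assume that all exponents are positive.

An edge with exponent $a$, traversed at coordinate $\eta$, takes time $\asymp\eta^a$. A sector takes time $\asymp\int\xi^a\zeta^b\,d\theta$ with $a,b>0$, which we evaluate with \eqref{eq:normal}. At a hyperbolic vertex it is $\asymp\eta_{\rm in}^{\min\{a,\lambda b\}}$, with an extra factor $\log(1/\eta_{\rm in})$ if $a=\lambda b$. In a sufficiently small contracting sector, $\zeta\asymp e^{-\theta}$ and $\xi(0)\leq\xi\leq\xi(0)e^{b\theta/(2a)}$, so the time is $\asymp\eta_{\rm in}^a$. By symmetry, an expanding sector gives a positive power of $\eta_{\rm out}$. The duration $\Theta$ of a turn is therefore comparable to a finite sum of positive powers of the section coordinates, some multiplied by a logarithm.

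\paragraph{Asymptotics of the return map}
We follow Dulac's grouping of the vertices \cite{I}. Assign levels to successive sections, adding one at a contracting vertex and subtracting one at an expanding vertex. We claim that a passage which ends at its initial level, and never goes below it, has a semiregular transition map.

By induction and (F3), it suffices to consider a contracting vertex, followed by a semiregular map $v\mapsto cv^\lambda(1+O(v^\varepsilon))$, followed by an expanding vertex with function $\widetilde E$. The exit coordinate $\tilde\eta$ satisfies
\[
\widetilde E(\tilde\eta)=\lambda E(\eta)+\text{const}+\text{flat}.
\]
Both $1/\widetilde E$ and the reciprocal of the right side are semiregular, so the claim follows from (F3). It also follows that a passage which never goes below its initial level, and ends above it, has a flat transition map.

If the total change of level over a turn is nonnegative, start the turn at a section of minimal level. The level then never goes below its initial value. If the total change were negative, the same choice for the reversed flow would make $P^{-1}$ flat, and the solution could not approach $\Gamma$. We may therefore choose the section so that $P$ and all intermediate coordinates are semiregular or flat functions of $\eta$. The initial edge contributes a power of $\eta$ itself, so
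\[
\Theta(\eta)\asymp\eta^b\log^\epsilon(1/\eta)\quad\text{for some }b>0,\ \epsilon\in\{0,1\}.
\]

\paragraph{Use of global existence}
Let $\eta_j\downarrow0$ be the successive returns. Since the solution is global, $\sum_j\Theta(\eta_j)=\infty$. This rules out geometric decay of $\eta_j$, so $P$ is semiregular and $P(\eta)/\eta\to1$. Put $\Delta(\eta):=\eta-P(\eta)$. We claim that
\begin{equation}
\label{eq:ratio}
\frac{\Theta(\eta_j)}{\Delta(\eta_j)}\geq\frac c{\eta_j\log(1/\eta_j)}
\end{equation}
for large $j$. This is clear if $\Delta$ is flat. Otherwise the expansion of $P$ gives $\Theta/\Delta\asymp\eta^\sigma\log^\beta(1/\eta)$ for some $\sigma,\beta$. As $\eta_{j+1}/\eta_j\to1$, the series $\sum_j\Theta(\eta_j)$ is comparable to the integral of this function near zero. Divergence forces $\sigma<-1$, or $\sigma=-1$ and $\beta\geq-1$. Both give \eqref{eq:ratio}.

Multiply \eqref{eq:ratio} by $\Delta(\eta_j)=\eta_j-\eta_{j+1}$ and sum. It follows that the $j$-th turn starts no earlier than $c\log\log(1/\eta_j)-O(1)$. By \eqref{eq:turn}, $|x(t)|\leq\exp_{h+2}(c(1+t))$ in this last case.
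\end{proof}

\begin{theorem}
\label{thm:plane}
Consider a planar autonomous polynomial system, an admissible $\rho$, and $\mathcal X_0=\{x_0\}$ with a global solution. Then $\log^*M(T)$, $\log^*m(T)$ and $\log^*\kappa(T)$ are $O(T)$ as $T\to\infty$. None of these bounds can be replaced by $o(T)$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:plane} with Lemma~\ref{lem:upper} and the inequality $m(T)\leq T(1+M(T)^2)^{\rho/2}$. Theorem~\ref{thm:main} gives the last claim.
\end{proof}

\section{Time-varying scalar example}
\label{sec:scalar}

For a positive integer $N$, let
\[
a(t):=4N(1+t^2)^{2N-1},\qquad b(t):=\operatorname{Im}(1+it)^{4N},
\]
and consider
\begin{equation}
\label{eq:scalar}
\dot x=ax^2-b\dot b\,x^3-ab^2x^4,\quad\mathcal X_0=[\tfrac12,1],\quad T=1 .
\end{equation}
The right side has degree less than $12N$ in $t$ and integer coefficients of $O(N)$ bits. The formulas of \cite{S} for the compactified dynamics apply unchanged, so $\rho=d-2=2$ is admissible.

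\begin{theorem}
\label{thm:scalar}
The peak of \eqref{eq:scalar} is finite for every $N$. For all large $N$, we have $p_k(1,C)=1$ for every valid $C$ and every $2\leq k\leq\tow(N-4)$.
\end{theorem}

\begin{proof}
Put $s:=4N\arctan t\in[0,N\pi]$. Then $b=(1+t^2)^{2N}\sin s$ and $a\,dt=(1+t^2)^{2N}ds$. Solutions stay positive, and $G:=x^{-2}-b^2$ satisfies $\dot G=-2axG$. Equivalently,
\[
\frac{dG}{ds}=-\frac{2G}{\sqrt{\mu G+\sin^2s}},\qquad G(0)\in[1,4],
\]
where $\mu:=(1+t^2)^{-4N}\in[16^{-N},1]$. Thus $16^{-N}G$ is a supersolution of \eqref{eq:gap}. By Lemma~\ref{lem:gap}, $G$ has a positive lower bound independent of $x_0$, so the peak is finite.

Also, $G$ is a subsolution of \eqref{eq:gap}. Let $\tau_j$ be the time at which $s=j\pi$, and put $B_j:=x(\tau_j)^2=1/G(j\pi)$. Comparison on each period gives $B_1\geq4$ and $B_{j+1}\geq e^{B_j}$ for $1\leq j<N$. Hence $B_j\geq\tow(j)$.

Since $G$ decreases, the weighted mass of a trajectory up to $\tau_{N-2}$ is at most $1+B_{N-2}$. On the $s$-interval of length $4^{-N}B_{N-1}^{-1/2}$ that starts at $(N-1)\pi$, we have $x^2\geq B_{N-1}/2$. As $dt\geq ds/(4N)$,
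\[
m(1)\geq\frac{4^{-N}B_{N-1}^{1/2}}{8N}\geq2(1+B_{N-2})
\]
for large $N$, uniformly in $x_0$.

Suppose that $p_k(1,m(1))<1$. Lemma~\ref{lem:dual} gives $u$ with $\|u\|=1$ and
\[
|u|\leq2k\tow(N-2)^{-1/2}
\]
along all trajectories up to time $\tau_{N-2}$. The right side of \eqref{eq:scalar} is at most $e^{cN}$ in modulus on $[0,1]\times[0,2]$. These trajectory pieces therefore cover a rectangle $[0,\delta]\times[5/8,7/8]$ in $(t,x)$, with $\delta=e^{-cN}$.

Write $(z,w)=(\sin\varphi,\cos\varphi)$. Then $u$ is a polynomial in $t$ and a trigonometric polynomial in $\varphi$, each of degree at most $k$. Lagrange interpolation at equally spaced values of $t$ and of $\varphi$ in the rectangle gives
\[
1=\|u\|\leq(c/\delta)^k\,2k\tow(N-2)^{-1/2}.
\]
Thus $k\geq\tow(N-3)/(cN)$, which exceeds $\tow(N-4)$ for large $N$. Monotonicity in $C$ completes the proof.
\end{proof}

\section{Conclusion}
The cancellation found in \cite{S} also occurs in planar and in time-varying scalar systems. In both classes, however, the mass bound and the degree needed to certify a finite peak can exceed every fixed tower of exponentials in the horizon or in the size of the data. For a single global solution in the plane, the worst case is a tower whose height is proportional to the horizon.

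These results concern the first finite bound on the original peak. They do not bound the additive error in the compactified objective from below, since in our examples the true value is itself very close to one. We do not know whether Theorem~\ref{thm:plane} holds uniformly over compact initial sets, or what the least degree is at which a planar system can grow as in Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{FG} G. Fantuzzi and D. Goluskin, ``Bounding extreme events in nonlinear dynamics using convex optimization,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol. 19, 2020.
\bibitem{MHS} J. Miller, D. Henrion, and M. Sznaier, ``Peak estimation recovery and safety analysis,'' \emph{IEEE Control Syst. Lett.}, vol. 5, 2021.
\bibitem{SK} K. Sehnalov\'a and M. Korda, ``Bounding extreme events in dynamical systems over an infinite time horizon,'' arXiv:2609.30821, 2026.
\bibitem{S} K. Sehnalov\'a, ``On the peak estimation of scalar polynomial systems via integrability,'' arXiv:2610.26132, 2026.
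\bibitem{KHJ} M. Korda, D. Henrion, and C. N. Jones, ``Convergence rates of moment-sum-of-squares hierarchies for optimal control problems,'' \emph{Systems Control Lett.}, vol. 100, 2017.
\bibitem{STL} C. Schlosser, M. Tacchi, and A. Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436, 2024.
\bibitem{TB} A. Taveira Blomenhofer \emph{et al.}, ``Optimal degree bounds for sum-of-squares representations,'' arXiv:2610.24638, 2026.
\bibitem{ZZG} Y. Zhao, T. Zhao, and T. Gan, ``Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity,'' arXiv:2612.03890, 2026.
\bibitem{Borel} \'E. Borel, ``M\'emoire sur les s\'eries divergentes,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol. 16, 1899.
\bibitem{Bank} S. B. Bank, ``On the growth of solutions of algebraic differential equations,'' \emph{Trans. Amer. Math. Soc.}, vol. 240, 1978.
\bibitem{V} T. Vijayaraghavan, ``Sur la croissance des fonctions d\'efinies par les \'equations diff\'erentielles,'' \emph{C. R. Acad. Sci. Paris}, vol. 194, 1932.
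\bibitem{BBV} N. M. Basu, S. N. Bose, and T. Vijayaraghavan, ``A simple example for a theorem of Vijayaraghavan,'' \emph{J. London Math. Soc.}, vol. 12, 1937.
\bibitem{GBC} D. S. Gra\c{c}a, J. Buescu, and M. L. Campagnolo, ``Computational bounds on polynomial differential equations,'' \emph{Appl. Math. Comput.}, vol. 215, 2009.
\bibitem{BP} O. Bournez and A. Pouly, ``A universal ordinary differential equation,'' \emph{Log. Methods Comput. Sci.}, vol. 16, 2020.
\bibitem{I} Yu. S. Ilyashenko, \emph{Finiteness Theorems for Limit Cycles}. Amer. Math. Soc., 1991.
\bibitem{NS} J. Nie and M. Schweighofer, ``On the complexity of Putinar's Positivstellensatz,'' \emph{J. Complexity}, vol. 23, 2007.
\bibitem{G} A. Gabrielov, ``Multiplicity of a zero of an analytic function on a trajectory of a vector field,'' in \emph{The Arnoldfest}, Fields Inst. Commun., vol. 24, 1999.
\bibitem{NY} D. Novikov and S. Yakovenko, ``Trajectories of polynomial vector fields and ascending chains of polynomial ideals,'' \emph{Ann. Inst. Fourier}, vol. 49, 1999.
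\bibitem{DLA} F. Dumortier, J. Llibre, and J. C. Art\'es, \emph{Qualitative Theory of Planar Differential Systems}. Springer, 2006.
\bibitem{H} P. Hartman, ``On local homeomorphisms of Euclidean spaces,'' \emph{Bol. Soc. Mat. Mexicana}, vol. 5, 1960.
\bibitem{R} M. Rosenlicht, ``The rank of a Hardy field,'' \emph{Trans. Amer. Math. Soc.}, vol. 280, 1983.
\end{thebibliography}

\end{document}
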